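# Contextual Graph Bandit Learning without the log|F| Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits with i.i.d. contexts, a general function class $\mathcal F$ and graph feedback. Under a reward gap $\Delta$, the known upper bounds multiply $\log|\mathcal F|/\Delta$ by a disagreement coefficient, whose worst case is the star number $\mathfrak s$ of the policy class. The lower bound known for every class is only $\mathfrak s/\Delta$. We show that with two actions the factor $\log|\mathcal F|$ is never needed: the optimal gap-dependent regret is $\tilde\Theta(\mathfrak s/\Delta)$ for every policy class. With three actions the factor can be necessary. Both facts are explained by a new parameter, the bouquet number $\mathfrak b$. For strongly observable graphs with independence number $\alpha$ we obtain regret $\tilde O(\alpha\mathfrak b/\Delta)$, and we give classes on which this is optimal. The algorithm does not know the gap or the context distribution. It also covers weakly observable graphs and keeps the minimax rate under adversarial rewards.

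## 1 Introduction

Contextual bandits model repeated decisions made with side information, and feedback graphs describe which rewards an action reveals. A basic question is how small the regret can be on an easy instance, where the best action leads by $\Delta$ in every context. Without contexts the answer is about $\alpha/\Delta$ for small gaps, where $\alpha$ is the independence number of the graph.

For general function classes the answer has been known only up to a polynomial factor. Foster, Rakhlin, Simchi-Levi and Xu [8] proved the bound $\tilde O(K\theta^{pol}\log|\mathcal F|/\Delta)$ for $K$ actions, where $\theta^{pol}$ is the policy disagreement coefficient. Gong and Zhang [10] gave its graph version, with $\alpha$ in place of $K$. The worst case of $\theta^{pol}$ is the star number $\mathfrak s$ [12], and every class forces bandit regret $\Omega(\mathfrak s/\Delta)$ [8]. The remaining factor $\log|\mathcal F|$ is the dimension of the model. When both $\mathfrak s$ and $\log|\mathcal F|$ are of order $d$, these results leave the regret between $d/\Delta$ and $d^2/\Delta$.

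We ask whether this product is necessary. Our results are the following.

1. **An upper bound without $\log|\mathcal F|$.** We define the bouquet number $\mathfrak b$, which satisfies $\mathfrak s\le\mathfrak b\le\mathfrak s\log_2|\mathcal F|$. We prove regret $\tilde O(\alpha\mathfrak b/\Delta)$ for strongly observable graphs and $\tilde O(\delta\mathfrak b/\Delta^2)$ for graphs with domination number $\delta$ (Theorem 3.1).
2. **The optimal rate for two actions.** Here $\mathfrak b=\mathfrak s$, so the optimal regret is $\tilde\Theta(\mathfrak s/\Delta)$ for every policy class (Theorem 3.2).
3. **A separation at three actions.** For every graph with $\alpha\ge3$ we construct classes with regret $\Omega(\alpha\mathfrak s\log|\mathcal F|/\Delta)$ (Theorem 3.3). Hence $\mathfrak b$ cannot be replaced by $\mathfrak s$.
4. **Adaptivity.** The same algorithm attains the bound of [10] with a smaller disagreement coefficient. It also has regret $\tilde O(\sqrt{\alpha T\log|\mathcal F|})$ under adversarial rewards and tolerates corruption (Theorems 3.1 and 3.4).

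These results are statistical. Unlike the methods of [8, 10], ours is not oracle-efficient, and it takes a bound on $\alpha$ or $\delta$ as input.

### 1.1 Related Work

Feedback graphs were introduced in [13], and their minimax rates were classified in [1]. Contextual versions with general classes were studied in [17, 18] through online regression, and cross-learning across contexts was studied in [15]. Those papers concern worst-case regret. Gong and Zhang [10] gave a gap-dependent bound for strongly observable graphs and asked about weakly observable ones.

The closest work is [8]. It shows that a finite star number is necessary and sufficient for logarithmic regret, and it is the source of the lower bound in Theorem 3.2. It also shows that $\theta^{pol}\log|\mathcal F|$ cannot be improved as a function of those two parameters. That does not decide whether $\mathfrak s\log|\mathcal F|$ can be improved. The scale-sensitive bounds of [8] use the values of the reward functions and are incomparable with ours.

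In pool-based active learning with bounded noise, Hanneke and Yang [12] avoid the product of star number and dimension by repeatedly querying nearly identical points of a very large pool. A bandit learner cannot do this, since it may see each context only once. Our distribution-dependent coefficient follows the subregion idea of [3, 16].

Our main tool comes from combinatorics. Brakensiek and Guruswami [5] removed a factor $\log|C|$ from the size of sparsifiers of a code $C$, using Gilmer's entropy method [9] and a minimax argument. Their non-redundancy is the star number centered at the zero word, and Lemma A.2 is a version of their entropy bound. We extend that bound to many actions and turn it into a choice of learning rates. Union-closed families also appear in the study of self-directed apple tasting [7].

Finally, we use exponential weights over policies [2], self-bounding inequalities [19], and the ideas of tracking a candidate and cancelling regret with a bonus [6]. The contextual result of [6] needs a gap between policies, which can be arbitrarily small even when the gap between actions is constant.

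## 2 Problem Formulation

Let $\mathcal A$ be a set of $K\ge2$ actions, let $T\ge2$, and put $L=\ln(eKT)$. The symbols $\lesssim$ and $C$ denote absolute constants, and $\tilde O$ hides an absolute power of $L$. None of them hides any dependence on the class or the context space.

The learner knows a finite class $\Pi$ of at least two policies $\pi:\mathcal X\to\mathcal A$. Given a reward class $\mathcal F$, we take $\Pi$ to be its greedy policies, so that $|\Pi|\le|\mathcal F|$.

Contexts $x_1,\dots,x_T$ are i.i.d. from an unknown distribution $\mathcal D$. In round $t$ the environment chooses a directed graph $G_t$ on $\mathcal A$ and rewards $y_t\in[0,1]^{\mathcal A}$. Both may depend on the contexts and on the past. The learner sees $x_t$ and $G_t$, draws $a_t$, and observes $y_{t,a}$ for every out-neighbor $a$ of $a_t$. We write
$$
\mathrm{Reg}(\pi)=\sum_{t=1}^T\big(y_{t,\pi(x_t)}-y_{t,a_t}\big),\qquad M(\pi)=\sum_{t=1}^T\mathbf 1\{a_t\ne\pi(x_t)\}.
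$$
Let $\mathcal H_{t-1}$ be generated by all $T$ contexts and by everything that happens before $(G_t,y_t)$ is chosen.

A graph is *strongly observable* if each action has a self-loop or is observed by all other actions. The independence number of $G$ is $\alpha(G)$. A set is *dominating* if every action has an in-neighbor in it.

**Assumption 2.1 (graphs).** One of the following holds, and the learner knows the case and its parameter.

- **(S)** Every $G_t$ is strongly observable, and $\mathbb E[\alpha(G_t)\mid\mathcal H_{t-1}]\le\alpha$.
- **(W)** Every $G_t$ has a dominating set of size at most $\delta$.

The model of [10] satisfies (S) with $\alpha=\mathbb E[\alpha(G)]$. Case (W) includes all weakly observable graphs.

**Assumption 2.2 (realizability and uniform gap).** We have $\mathbb E[y_{t,a}\mid\mathcal H_{t-1},G_t]=f^*(x_t,a)$. There are $\pi^*\in\Pi$ and $\Delta>0$ such that $f^*(x,\pi^*(x))-f^*(x,a)\ge\Delta$ whenever $a\ne\pi^*(x)$.

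A class *shatters* a set $S\subseteq\mathcal X$ if one can fix two distinct actions at each point of $S$ so that the class realizes all $2^{|S|}$ choices between them. The Natarajan dimension $d_N$ is the largest size of a set shattered by $\Pi$.

**Definition 2.1 (star number [12, 8]).** A set $S$ is a *star* with center $h\in\Pi$ if, for each $x\in S$, some policy differs from $h$ at $x$ and agrees with $h$ on $S\setminus\{x\}$. The star number $\mathfrak s$ is the largest size of a star.

**Definition 2.2 (bouquet number).** Disjoint nonempty sets $S_1,\dots,S_r$ form a *bouquet* with center $h\in\Pi$ if each $S_i$ is shattered by the policies that agree with $h$ on all the other sets. The bouquet number $\mathfrak b$ is the largest value of $\sum_i|S_i|$.

**Proposition 2.1.** We have $\max\{\mathfrak s,d_N\}\le\mathfrak b\le\mathfrak s\,d_N\le\mathfrak s\log_2|\Pi|$. If $K=2$, then $\mathfrak b=\mathfrak s$.

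For distribution-dependent bounds, fix $\pi^*\in\Pi$, let $\Pi_r=\{\pi:\mathcal D(\pi\ne\pi^*)\le r\}$, and define
$$
\theta_T(\epsilon)=\max\Big\{1,\ \sup_{r\ge\epsilon}\ \max_{\pi_1,\dots,\pi_T\in\Pi_r}\frac1r\,\mathcal D\Big(\bigcup_{i=1}^T\{\pi_i\ne\pi^*\}\Big)\Big\}.
$$
The coefficient $\theta^{pol}$ takes the union over all of $\Pi_r$. Hence $\theta_T\le\max\{1,\theta^{pol}\}$. Also $\theta_T(1)=1$.

## 3 Algorithm Design and Regret Analysis

### 3.1 Algorithm design

Disagreement-based methods pay $\log|\mathcal F|$ throughout the region where plausible policies disagree. We instead split the context space into layers and give each layer its own learning rate. Large layers get small rates, which is affordable because the policies have little entropy there.

**Adaptive to the policy class.** Put $J=\lceil\log_2T\rceil$. For a center $h\in\Pi$ let $B_h(\pi)=\{x:\pi(x)\ne h(x)\}$. A *design* $\sigma$ consists of:

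- a list $\pi_1,\dots,\pi_m\in\Pi$ with $m\le2T$, and cut points $0=m_0\le\dots\le m_J=m$;
- levels $v_0,\dots,v_J\in[1/(2T^2),1]$;
- probability distributions $w_0,\dots,w_J$ on $\Pi$.

Set $U_j=\bigcup_{i\le m_j}B_h(\pi_i)$ for $j\le J$, and $U_{J+1}=\mathcal X$. The *layers* are $X_j=U_{j+1}\setminus U_j$ for $0\le j\le J$.

For a scale $\gamma$, let $\eta=\gamma/(2\alpha L)$ in case (S) and $\eta=\gamma^2/\delta$ in case (W). For a set $S$ of rounds, write $|Z|_S=\#\{t\in S:x_t\in Z\}$ and $d_S(\pi,\pi')=|\{\pi\ne\pi'\}|_S$. Put
$$\kappa(m)=L\min\{\mathfrak b,\ (m+1)\ln(2|\Pi|)\}.$$
The cost of a design against a policy $\pi$ is
$$
\mathrm{cost}_S(\sigma,\pi)=\sum_{j=0}^J\Big[\kappa(m)+\gamma v_j|X_j|_S+\min_{\pi'\in\Pi}\Big(\frac1{\eta v_j}\ln\frac1{w_j(\pi')}+\big|X_j\cap\{\pi'\ne\pi\}\big|_S\Big)\Big].\tag{1}
$$
The three terms pay for generalization to new contexts, for exploration, and for learning a surrogate $\pi'$ of $\pi$ on the layer. Given a budget $R$, we look for a finitely supported distribution $\nu$ on designs such that
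$$
\mathbb E_{\sigma\sim\nu}\,\mathrm{cost}_S(\sigma,\pi)\le R+\gamma\,d_S(h,\pi)\qquad\text{for all }\pi\in\Pi.\tag{2}
$$

**Adaptive to graphs.** Suppose that $x_t\in X_j$. The normalized weights of layer $j$ induce a distribution $q_t$ on actions at $x_t$. We draw $a_t$ from
$$
p_t=(1-\gamma v_j)q_t+\gamma v_j\,\mathrm{Unif}(E_t),\tag{3}
$$
where $E_t=\mathcal A$ in case (S) and $E_t$ is a smallest dominating set in case (W). Let $W_t(a)$ be the probability of observing $a$. With an absolute constant $c_0\ge2$, fixed in Lemma A.5, define
$$
\ell_t(a)=\tfrac12\big(1-y_{t,a}+c_0\gamma\mathbf 1\{a=h(x_t)\}\big),\qquad
\hat\ell_t(a)=\frac{\ell_t(a)\mathbf 1\{a\text{ is observed}\}}{W_t(a)}.\tag{4}
$$

**Adaptive to gaps.** The last term of $\ell_t$ gives a small bonus for leaving the center. The bonus that a policy collects in one epoch pays for its allowance $\gamma d_S(h,\pi)$ in the next. The remaining expense is $\gamma$ times the number of our own deviations from the center. This number is observable, so we can search over $R$ and $\gamma$.

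> **Algorithm 1 (layered exponential weights).**
>
> For $R=1,2,4,\dots$, and within each $R$ for every $\gamma\in\{2^{-i}/c_0:0\le i\le J\}$, run the following *stage*. Stop after round $T$.
>
> 1. In epoch $0$, choose any $h_0\in\Pi$ and follow it for one round.
> 2. For epochs $k=1,2,\dots$:
>    - Let $S$ be the rounds of epoch $k-1$. Choose the center $h_k\in\Pi$ to minimize $\#\{t\in S:h_k(x_t)\ne a_t\}$.
>    - If (2) is infeasible for $h=h_k$, abort the stage. Otherwise draw $\sigma\sim\nu$ and initialize the weights of each layer $j$ to $w_j$.
>    - For $2^k$ rounds, find the layer $j$ of $x_t$ and play from (3). In that layer, multiply the weight of each $\pi$ by $\exp(-\eta v_j\hat\ell_t(\pi(x_t)))$.
>    - Abort as soon as the stage contains more than $R/\gamma$ rounds in which the action differed from that round's center.

### 3.2 Regret analysis

The key fact is that, after the disagreement sets of $r-1$ random policies are removed, another random policy has entropy only about $\mathfrak b/r$. Below, $H$ denotes Shannon entropy in nats.

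**Lemma 3.1 (uncovered entropy).** Let $S$ be a set of at most $T$ contexts, let $h\in\Pi$, and let $1\le r\le2T$. Draw $\pi_1,\dots,\pi_r$ independently from any distribution on $\Pi$, and put $U=\bigcup_{i<r}B_h(\pi_i)$. Then
$$H\big(\pi_r|_{S\setminus U}\ \big|\ \pi_1,\dots,\pi_{r-1}\big)\lesssim \mathfrak bL^3/r.$$

We give level about $1/r$ to the contexts first covered by the $r$-th policy. The factor $r$ then cancels in both the exploration term and the learning term of (1). The minimax theorem makes the resulting bound hold for every policy.

**Lemma 3.2 (feasibility).** For every $S$ and $h$, program (2) is feasible when $R\ge C\mathfrak bL^5/\eta$.

**Theorem 3.1 (gap-dependent regret).** Suppose that Assumptions 2.1 and 2.2 hold. Let $g(\Delta)=\alpha/\Delta$ in case (S) and $g(\Delta)=\delta/\Delta^2$ in case (W). Then Algorithm 1 satisfies both
$$
\mathbb E\,\mathrm{Reg}(\pi^*)=\tilde O\big(\mathfrak b\,g(\Delta)\big)
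$$
and
$$
\mathbb E\,\mathrm{Reg}(\pi^*)=\tilde O\Big(\inf_{0<\epsilon\le1}\big\{\epsilon\Delta T+\theta_T(\epsilon)\log|\Pi|\;g(\Delta)\big\}\Big).
$$

**Optimality for two actions.** Let $\mathfrak R(\Pi,T,\Delta)$ be the minimax expected regret under bandit feedback. The supremum is over all context distributions and all rewards that satisfy Assumption 2.2.

**Theorem 3.2.** Let $K=2$ and $\Delta\le1/8$. For every policy class and every $T\ge\mathfrak s^2/\Delta^2$,
$$
\frac{\mathfrak s}{100\,\Delta}\le\mathfrak R(\Pi,T,\Delta)\le\frac{CL^{10}\,\mathfrak s}{\Delta}.
$$

**Three or more actions.** A third action changes the answer. Two alternatives to the center can both look bad on average, although one of them is better than the center in every context of a region. To notice this, the learner may have to decode which one it is.

**Theorem 3.3.** Let $G$ be a graph with $\alpha=\alpha(G)\ge3$, and let $\Delta\le1/(8\alpha)$. Let $n\ge d$ and $T$ be positive integers with $\alpha n^2d/\Delta^2\le T\le2^{d/2}$. There are a context distribution and a class $\mathcal F$, all of whose members have uniform gap $\Delta$, such that
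$$
n\le\mathfrak s\le2n,\qquad d\le\log_2|\mathcal F|\le2d,\qquad nd\le\mathfrak b\le4nd.
$$
When $G_t=G$ in every round, every learner has $\mathbb E\,\mathrm{Reg}(\pi^*)\gtrsim\alpha nd/\Delta$ for some $f^*\in\mathcal F$.

On these classes the bound $\tilde O(\alpha\mathfrak b/\Delta)$ is therefore tight for every strongly observable graph with $\alpha\ge3$.

**Minimax optimality and robustness.** Theorem 3.1 follows from two inequalities that need no assumption on the rewards.

**Theorem 3.4.** Under Assumption 2.1 alone, for every $\pi^*\in\Pi$ and all $\gamma,\epsilon\in(0,1]$,
$$
\mathbb E\,\mathrm{Reg}(\pi^*)\lesssim L^2\gamma\,\mathbb EM(\pi^*)+L^8\,\mathfrak b\,g(\gamma),\tag{5}
$$
$$
\mathbb E\,\mathrm{Reg}(\pi^*)\lesssim L^3\gamma\big(\mathbb EM(\pi^*)+\epsilon T\big)+L^6\,\theta_T(\epsilon)\ln(2|\Pi|)\,g(\gamma).\tag{6}
$$
In particular, the expected regret is $\tilde O(\sqrt{\alpha T\log|\Pi|})$ in case (S) and $\tilde O((\delta\log|\Pi|)^{1/3}T^{2/3})$ in case (W). In case (S), if $\mathbb E\,\mathrm{Reg}(\pi^*)\ge\Delta\,\mathbb EM(\pi^*)-\mathcal C$ for some $\Delta\in(0,1]$ and $\mathcal C\ge0$, then
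$$\mathbb E\,\mathrm{Reg}(\pi^*)=\tilde O\Big(\frac{\alpha\mathfrak b}\Delta+\sqrt{\frac{\alpha\mathfrak b\,\mathcal C}\Delta}\Big).$$

The last condition holds when an adversary changes the rewards of a gap-$\Delta$ instance by at most $\mathcal C/2$ in total supremum norm.

## 4 Examples

We report no experiments. Three classes illustrate the bounds.

**Hidden communities.** Each of $n$ users belongs to one of two unknown communities. A context is a pair of users. Which of two actions is better depends on whether the pair lies in one community.

The disagreement sets are the cuts of the complete graph. A cycle crosses every cut an even number of times, so every star is a forest, and every spanning tree is a star. Thus $\mathfrak s=\log_2|\Pi|=n-1$. In the worst case over distributions on pairs, the bounds of [8, 10] give $\tilde O(n^2/\Delta)$, which is the cost of learning every pair separately. Theorem 3.2 gives $\tilde\Theta(n/\Delta)$.

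**Tabular policies.** For all maps from $n$ contexts to $\mathcal A$, we have $\mathfrak b=n$ and $\mathfrak s\log|\Pi|=n^2\log K$. Theorem 3.1 recovers the familiar rate $\tilde O(\alpha n/\Delta)$ without using the product structure.

**Linear policies.** Let $\Pi$ be a finite class of homogeneous halfspaces in $\mathbb R^d$, and let $\mathcal D$ be standard Gaussian. For all halfspaces, $\theta^{pol}$ is of order $\sqrt d$ at small scales [11]. In contrast, $\theta_T\lesssim\sqrt L$.

To see this, let $w^*$ be the unit normal of $\pi^*$ and let $r\le1/4$. A member of $\Pi_r$ has a normal $w^*+u$ with $u\perp w^*$ and $\|u\|\le4r$. It differs from $\pi^*$ only where $|\langle w^*,x\rangle|\le|\langle u,x\rangle|$. Since $\langle w^*,x\rangle$ is independent of the orthogonal coordinates, $T$ such events have total probability at most $\mathbb E\max_i|\langle u_i,x\rangle|\lesssim r\sqrt L$. The regret is therefore $\tilde O(\log|\Pi|/\Delta)$, with no parametric model for the rewards.

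## 5 Conclusion

With two actions, the star number alone determines the optimal gap-dependent regret up to logarithms. With more actions it does not, and the bouquet number gives a bound that is optimal in the worst case.

Several questions remain. For $K\ge3$ we do not claim that $\alpha\mathfrak b/\Delta$ is optimal for each individual class. It is also open whether an oracle-efficient algorithm can attain our bounds. Finally, we have not tried to reduce the powers of $L$.

## Appendix A Proofs

### A.1 Notations and the good event

We use three published facts.

- **Counting.** On $n$ points, a set family of VC dimension $d$ has at most $(n+1)^d$ traces (Sauer's lemma). A policy class of Natarajan dimension $d$ has at most $(nK^2)^d$ restrictions [14].
- **Relative deviations** ([4], Theorem 5.1). Suppose that a family has at most $N$ traces on any $2n$ points, and let $I$ index $n$ i.i.d. contexts. With probability at least $1-\beta$, for every $Z$ in the family, each of $|Z|_I$ and $n\mathcal D(Z)$ is at most twice the other plus $C\ln(8N/\beta)$.
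- **Graph inequality** ([1], Lemma 5). Let $p$ be a distribution on the vertices of a directed graph $G$, with all masses at least $\beta\in(0,1/2)$. Then
$$\sum_a\frac{p(a)}{p(a)+\sum_{a'\ne a:\,a'\to a}p(a')}\le4\alpha(G)\ln\frac{4K}{\alpha(G)\beta}.$$

*Proof of Proposition 2.1.* A star is a bouquet of singletons, and a shattered set is a bouquet with one member. In any bouquet, choosing one point from each $S_i$ gives a star. Hence $r\le\mathfrak s$, and also $|S_i|\le d_N\le\log_2|\Pi|$.

If $K=2$, shattering $S_i$ realizes every labeling of it, including those that differ from $h$ at one point. Thus $\bigcup_iS_i$ is a star. ∎

For a fixed $h$, *the family of all unions of sets $B_h(\pi)$ has VC dimension at most $\mathfrak s$.* Indeed, if it shatters $Q$, each singleton of $Q$ is the trace of a union, and hence of a single $B_h(\pi)$. So $Q$ is a star.

Let $\mathcal Z_m$ consist of the sets $Y$ and $Y\cap\{\pi\ne\pi'\}$. Here $\pi,\pi'\in\Pi$, the set $Y$ is $U\setminus U'$ or $\mathcal X\setminus U'$, and $U,U'$ are unions of at most $m$ sets $B_h(\cdot)$ with a common $h\in\Pi$.

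**Lemma A.1.** There is an event $\Gamma$, determined by the contexts, with $\mathbb P(\Gamma)\ge1-1/T$ and the following property. For every interval $I$ of rounds, every $0\le m\le2T$ and every $Z\in\mathcal Z_m$, each of $|Z|_I$ and $|I|\mathcal D(Z)$ is at most twice the other plus $C\kappa(m)$. In particular, for intervals with $|I'|\le2|I|$,
$$|Z|_{I'}\lesssim|Z|_I+\kappa(m).\tag{7}$$

*Proof.* Counting the policies involved gives $\ln|\mathcal Z_m|\lesssim(m+1)\ln(2|\Pi|)$. Alternatively, on $2T$ points, first fix the restrictions of $h,\pi,\pi'$ and then the traces of $U,U'$. This gives at most $4(2TK^2)^{3d_N}(2T+1)^{2\mathfrak s}\le e^{C\mathfrak bL}$ traces. Apply relative deviations and a union bound over $I$ and $m$, noting that $\kappa(m)\ge L$. ∎

### A.2 The entropy bound

**Lemma A.2 (after [9, 5]).** Let $|Z|\le T$ and $\tau\in[1/T,1]$. Let $\pi$ be a random policy and put $A=B_h(\pi)\cap Z$. If $\mathbb P(x\in A)\le\tau$ for all $x\in Z$, then $H(A)\le17\tau\mathfrak sL^2$.

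*Proof.* Take $k=\lceil1/(2\tau)\rceil$ independent copies $A^1,\dots,A^k$, and let $V$ be their union. Sauer's lemma gives $H(V)\le\mathfrak sL$.

Order $Z$. Let $u^i_x$ be the conditional probability that $x\in A^i$, given the trace of $A^i$ on the earlier points. For fixed $x$, these variables are i.i.d. with mean at most $\tau$. Put $Q_x=\prod_i(1-u_x^i)$, and let $\mathsf h$ be the binary entropy function. The chain rule and further conditioning give
$$H(V)\ge\sum_x\mathbb E\,\mathsf h(Q_x).$$
Now $\mathsf h(Q_x)\ge Q_x\ln(1/Q_x)\ge Q_x\sum_iu^i_x$. Since $(k-1)\tau\le1/2$, independence yields
$$
\mathbb E\,\mathsf h(Q_x)\ge k(1-\tau)^{k-1}\,\mathbb E[u^1_x(1-u^1_x)]\ge\frac{\mathbb E[u^1_x(1-u^1_x)]}{4\tau}.
$$
Therefore $\sum_x\mathbb E[u_x^1(1-u_x^1)]\le4\tau\mathfrak sL$.

For $y=\min\{u,1-u\}$ we have
$$\mathsf h(u)\le y\ln(e/y)\le y\ln(T^2)+T^{-2}\le4L\,u(1-u)+T^{-2}.$$
Hence $H(A)=\sum_x\mathbb E\,\mathsf h(u^1_x)\le16\tau\mathfrak sL^2+1/T$. ∎

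*Proof of Lemma 3.1.* Let $\tau=\min\{1,6L/r\}$. Let $Z$ consist of the points $x\in S$ with $\mathbb P(\pi_1(x)\ne h(x))\le\tau$, and put $A_i=B_h(\pi_i)\cap Z$. The entropy in question is at most
$$
H\big(\pi_r|_{S\setminus(U\cup Z)}\mid\pi_{<r}\big)+H(A_r)+H\big(\pi_r|_{Z\setminus U}\mid\pi_{<r},A_r\big).
$$

The first term vanishes if $\tau=1$. Otherwise each point of $S\setminus Z$ avoids $U$ with probability at most $e^{-\tau(r-1)}\le e^{-3L}$. The term is then at most $Te^{-3L}\ln K\le1/r$.

The second term is $\lesssim\mathfrak sL^3/r$ by Lemma A.2.

For the third term, define
$$P_i=A_i\setminus\bigcup_{i'\ne i}A_{i'},\qquad \Pi^{(i)}=\{\pi\in\Pi:B_h(\pi)\cap Z=A_i\}.$$
Let $d_i$ be the Natarajan dimension of $\Pi^{(i)}$ on $P_i$. The sets $P_i$ are disjoint, and every member of $\Pi^{(i)}$ agrees with $h$ on $P_{i'}$ for $i'\ne i$. Largest shattered subsets of the $P_i$, with empty ones omitted, therefore form a bouquet. So $\sum_id_i\le\mathfrak b$, and exchangeability gives $\mathbb Ed_r\le\mathfrak b/r$.

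On $Z\setminus U$, the policy $\pi_r$ equals $h$ outside $P_r$. Given $\pi_{<r}$ and $A_r$, it has at most $(TK^2)^{d_r}$ possible restrictions to $P_r$. The third term is thus at most $2L\mathfrak b/r$. ∎

### A.3 Feasibility of the design program

*Proof of Lemma 3.2.* Consider the zero-sum game with payoff $\mathrm{cost}_S(\sigma,\pi)-\gamma d_S(h,\pi)$. The payoff is bounded and $\Pi$ is finite. By the minimax theorem it suffices to find, for each distribution $\mu$ on $\Pi$, a random design with expected payoff $\lesssim\mathfrak bL^5/\eta$ against an independent $\pi\sim\mu$.

Draw the list i.i.d. from $\mu$, and set $m_j=2^j-1$ and $v_j=2^{-j}/J$. To define $w_j$, group the policies by their restrictions to the contexts of $S$ outside $U_j$. Put the $\mu$-mass of each group on one representative.

For $j<J$, the layer $X_j$ is covered by $2^j$ of the sampled disagreement sets. Thus $\mathbb E|X_j|_S\le2^j\,\mathbb E\,d_S(h,\pi)$. Also $v_J|X_J|_S\le1$. Hence
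$$\mathbb E\sum_j\gamma v_j|X_j|_S\le\gamma\,\mathbb E\,d_S(h,\pi)+1.$$

In layer $j$, take $\pi'$ to be the representative of $\pi$. The two policies agree on the contexts of $S$ in $X_j$. Moreover, $\mathbb E\ln(1/w_j(\pi'))$ is exactly the entropy in Lemma 3.1 with $r=2^j$. The minima in (1) therefore contribute at most
$$\sum_{j=0}^J\frac{J2^j}{\eta}\cdot\frac{C\mathfrak bL^3}{2^j}\lesssim\frac{\mathfrak bL^5}\eta.$$
Finally, $(J+1)\kappa(m)\lesssim\mathfrak bL^2$. ∎

**Lemma A.3.** Assume $\Gamma$. Let $S$ be an interval of $n<T$ rounds, and suppose that $d_S(h,\pi^*)\le2M$. Put $\lambda=L\ln(2|\Pi|)$ and $\vartheta=\theta_T(\epsilon)$, and suppose that $\vartheta\le T$. Then (2) is feasible when
$$R\ge C\big(L\gamma(M+\epsilon T)+L^2\vartheta\lambda/\eta\big).$$

*Proof.* Let $z=2M+\epsilon T+C'\vartheta\lambda/(\eta\gamma)$ for a large absolute constant $C'$, and put $z_j=2^jz$.

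Build the list in steps $j=0,\dots,J-1$. In step $j$, repeatedly append a policy $\pi$ with $d_S(h,\pi)\le z_j$ whose disagreement set contains more than $\gamma z_j/4$ uncovered rounds of $S$. When none remains, set the cut point $m_{j+1}$. Each appended policy covers a new round, so $m\le n$. Take $v_j=2^{-j}/\vartheta$. Let each $w_j$ put mass $1-T^{-2}$ on $h$ and spread the rest uniformly over $\Pi$.

Suppose that step $j$ appends $n_j$ policies, and let $V_j$ be the union of their disagreement sets. By Lemma A.1, these policies and $h$ all belong to $\Pi_r$ for some $r=Cz_j/n\ge\epsilon$. They number at most $T$, so $n\mathcal D(V_j)\lesssim\vartheta z_j$. A second use of Lemma A.1 gives
$$n_j\gamma z_j/4\le|X_j|_S\le|V_j|_S\le C\big(\vartheta z_j+(n_j+1)\lambda\big).$$
Since $\gamma z_j\ge C'\lambda$, a large enough $C'$ gives $n_j\lesssim\vartheta/\gamma$ and $|X_j|_S\lesssim\vartheta z_j$. Also $v_J|X_J|_S\le1$. The first two terms of (1) therefore sum to $\lesssim L^2\vartheta\lambda/\gamma+L\gamma z$.

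Given $\pi$, let $i\le J-1$ be least with $d_S(h,\pi)\le z_i$. Then $z_i\le z+2d_S(h,\pi)$.

- In layers $j\le i$, take $\pi'=\pi$. These layers cost at most $2^{i+1}\vartheta\ln(T^2|\Pi|)/\eta\le\gamma z_i/4$.
- In layers $j>i$, take $\pi'=h$. The mismatches total at most $\gamma z_i/4$, by the stopping rule of step $i$. The logarithmic terms total $\lesssim L/\eta$.

The claim follows from $\gamma z_i/2\le\gamma z+\gamma d_S(h,\pi)$ and $\eta\le\gamma$. ∎

### A.4 Regret of one stage

For a round with level $v$ and center $h$, put $\rho=\eta v$ and
$$\mathrm{mix}_t=-\frac1\rho\ln\sum_aq_t(a)e^{-\rho\hat\ell_t(a)}.$$
Note that $\ell_t\in[0,1]^{\mathcal A}$, that $\gamma\le1/2$, and that $\hat\ell_t$ is unbiased.

**Lemma A.4.** We have
$$\mathbb E[\ell_t(a_t)-\mathrm{mix}_t\mid\mathcal H_{t-1}]\le C\gamma\big(v\ln(ec_0)+\mathbb P(a_t\ne h(x_t)\mid\mathcal H_{t-1})\big),$$
where $C$ does not depend on $c_0$.

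*Proof.* Condition also on $(G_t,y_t)$ and drop the index $t$. By (3), $\langle p,\ell\rangle\le\langle q,\ell\rangle+\gamma v$. For any shift $c\in[0,1/\rho]$, the inequalities $e^{-z}\le1-z+z^2$ for $z\ge-1$ and $\ln u\le u-1$ give
$$\langle q,\hat\ell\rangle-\mathrm{mix}\le\rho\sum_aq(a)(\hat\ell(a)-c)^2.$$
For $c=0$, the right side has mean at most $\rho\sum_aq(a)/W(a)$. If $W(a^0)\ge\rho$, we may instead take $c=\hat\ell(a^0)$. The mean is then at most
$$\rho\Big(\sum_{a\ne a^0}\frac{q(a)}{W(a)}+\frac{1-q(a^0)}{W(a^0)}\Big).\tag{8}$$

*Case (S).* An action without a self-loop satisfies
$$W(a)=1-p(a)\ge\max\{\gamma v/2,\ (1-q(a))/2\},$$
and $\gamma v/2\ge\rho$. If such an action has $q(a)>1/2$, use it as $a^0$. The last fraction in (8) is then at most $2$. If there is none, use $c=0$.

The remaining actions without self-loops have $W(a)\ge1/4$, so they contribute at most $4$. For actions with self-loops, use $q\le2p$ and the graph inequality with $\beta=\gamma v/K$. Since $\gamma v\ge1/(4c_0T^3)$, they contribute at most $C\alpha(G_t)L\ln(ec_0)$. Multiply by $\rho=\gamma v/(2\alpha L)$ and average over $G_t$.

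*Case (W).* Every action has $W(a)\ge\gamma v/\delta=\rho/\gamma$. With $a^0=h(x_t)$, expression (8) is at most $2\gamma(1-q(a^0))\le4\gamma(1-p(a^0))$. ∎

**Lemma A.5.** There is an absolute choice of $c_0$ with the following property. Condition on contexts in $\Gamma$ and on the history at the start of a stage $(R,\gamma)$. The expected regret of that stage against any fixed $\pi\in\Pi$ is $\lesssim LR$.

*Proof.* Let $I_k$ be the rounds actually played in epoch $k$, and let $\mathrm{Reg}_k$ be their regret. Put
$$N_k=\#\{t\in I_k:a_t\ne h_k(x_t)\},\qquad D_k=d_{I_k}(h_k,\pi).$$
Consider an epoch $k\ge1$ in which a design $\sigma$ is drawn, and let $S=I_{k-1}$. Let $\pi'_j$ attain the minimum for layer $j$ in (1). Telescoping the total weight of that layer gives
$$
\sum_{t\in I_k:\,x_t\in X_j}\big(\mathrm{mix}_t-\hat\ell_t(\pi_j'(x_t))\big)\le\frac1{\eta v_j}\ln\frac1{w_j(\pi'_j)}.
$$
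Whether $t\in I_k$ is decided before round $t$. We may therefore take expectations and apply Lemma A.4. Replacing $\pi'_j$ by $\pi$ costs at most $|X_j\cap\{\pi_j'\ne\pi\}|_{I_k}$. Inequality (7) bounds this count, and $|X_j|_{I_k}$, in terms of the corresponding counts on $S$. Thus, given $\sigma$ and the earlier history,
$$
\mathbb E\sum_{t\in I_k}\big(\ell_t(a_t)-\ell_t(\pi(x_t))\big)\le C_1\ln(ec_0)\big(\mathrm{cost}_S(\sigma,\pi)+\gamma\,\mathbb EN_k\big),
$$
with $C_1$ independent of $c_0$. Fix $c_0\ge2$ so that $2C_1\ln(ec_0)\le c_0$.

By (4), twice the sum on the left equals $\mathrm{Reg}_k+c_0\gamma(D_k-N_k)$. Averaging over $\sigma$ and using (2), we obtain
$$
\mathbb E\,\mathrm{Reg}_k\le c_0\,\mathbb E\big[R+\gamma d_S(h_k,\pi)+2\gamma N_k-\gamma D_k\big].
$$
The center $h_k$ fits the actions played in $S$ at least as well as $h_{k-1}$ does. Hence $d_S(h_k,h_{k-1})\le2N_{k-1}$, and so
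$$d_S(h_k,\pi)\le D_{k-1}+2N_{k-1}.$$

Now sum over the epochs in which a design is drawn. They are consecutive and number $\lesssim L$. The terms $D_{k-1}-D_k$ telescope to at most $D_0\le1$. The abort rule gives $\sum_kN_k\le R/\gamma+1$. Epoch $0$ costs at most $1$, and the claim follows. ∎

### A.5 Minimax bounds and the uniform gap

*Proof of Theorem 3.4.* Write $M=M(\pi^*)$, and let $\bar R$ be the largest budget used. There are $J+1$ stages per budget, and budgets double. Lemma A.5 gives
$$\mathbb E\,\mathrm{Reg}(\pi^*)\lesssim1+L^2\,\mathbb E[\bar R\,\mathbf 1_\Gamma].\tag{9}$$

We bound $\bar R$ on each sample path in $\Gamma$. Within a stage, let $M_k$ count the rounds of epoch $k$ with $a_t\ne\pi^*(x_t)$. The choice of center gives
$$d_{I_{k-1}}(h_k,\pi^*)\le2M_{k-1}\le2M.$$
By (7), $N_k\le M_k+d_{I_k}(h_k,\pi^*)\lesssim M_k+M_{k-1}+\kappa(0)$. Therefore $\sum_kN_k\lesssim M+L\kappa(0)$.

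A stage aborts only if (2) is infeasible or $\sum_kN_k>R/\gamma$. By Lemmas 3.2 and A.3, an aborted stage thus satisfies
$$
R\lesssim\gamma M+\frac{\mathfrak bL^5}\eta
\qquad\text{and}\qquad
R\lesssim L\gamma(M+\epsilon T)+\frac{L^3\theta_T(\epsilon)\ln(2|\Pi|)}\eta.
$$
The second bound requires $\theta_T(\epsilon)\le T$, but otherwise (6) is trivial.

If $\bar R>1$, every stage with budget $\bar R/2$ aborted. So both bounds hold for $\bar R$ and every $\gamma$ on the grid. Since $1/\eta\lesssim Lg(\gamma)$, substitution in (9) proves (5) and (6) on the grid. Every $\gamma\in[1/T,1]$ is within a constant factor of a grid point. For $\gamma<1/T$ both claims are trivial.

For the worst-case rates, use (6) with $\epsilon=1$ and $M\le T$, and optimize $\gamma$.

For the last claim we may assume that the expected regret is nonnegative. Substitute $\mathbb EM\le(\mathbb E\,\mathrm{Reg}(\pi^*)+\mathcal C)/\Delta$ in (5). For every $\gamma\le\Delta/(CL^2)$, with $C$ large, rearranging gives
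$$\mathbb E\,\mathrm{Reg}(\pi^*)\lesssim L^2\gamma\,\mathcal C/\Delta+L^8\alpha\mathfrak b/\gamma.$$
Optimizing over this range finishes the proof. ∎

*Proof of Theorem 3.1.* Assumption 2.2 gives $\mathbb EM(\pi^*)\le\mathbb E\,\mathrm{Reg}(\pi^*)/\Delta$. Take $\gamma=\Delta/(CL^2)$ in (5) and $\gamma=\Delta/(CL^3)$ in (6). For large $C$, the term containing $M$ is at most half of the left side and can be absorbed. In case (S), the first bound is $CL^{10}\alpha\mathfrak b/\Delta$. ∎

### A.6 Lower bounds

*Proof of Theorem 3.2.* The upper bound is Theorem 3.1 with $\alpha=2$ and $\mathfrak b=\mathfrak s$. The lower bound is the argument of [8], included for completeness.

Let $\mathcal D$ be uniform on a largest star, with center $h$. In the environment indexed by $\pi$, action $h(x)$ pays $1/2$. The other action pays a Bernoulli reward with mean $1/2+\Delta$ if $\pi(x)\ne h(x)$, and mean $1/2-\Delta$ otherwise.

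Suppose that the expected regret under $h$ is at most $\mathfrak s/(100\Delta)$. Then at some point $x$ of the star, the number $N_x$ of plays of the other action has mean at most $1/(100\Delta^2)$. Let $\pi$ be the witness for $x$. Each such play contributes at most $11\Delta^2$ to the relative entropy between the environments $h$ and $\pi$. By Pinsker's inequality, their total variation distance is below $1/4$. Markov's inequality then gives
$$\mathbb P_\pi\big(N_x<1/(4\Delta^2)\big)\ge1-\tfrac1{25}-\tfrac14.$$
By Chebyshev's inequality, $x$ occurs at least $T/(2\mathfrak s)$ times with probability at least $15/16$. So under $\pi$, with probability at least $1/2$, the learner makes at least $T/(4\mathfrak s)$ suboptimal plays. Its expected regret is at least $\Delta T/(8\mathfrak s)\ge\mathfrak s/(8\Delta)$. ∎

*Proof of Theorem 3.3.*

**Step 1: construction.** Let $k=\lfloor(\alpha-1)/2\rfloor\ge\alpha/4$. In an independent set of $G$, choose an action $0$ and $k$ pairs of actions $(j,+1),(j,-1)$. Call all other actions *outside*. Contexts $(i,z)$ are uniform on $\{1,\dots,n\}\times\{0,1\}^d$, and we call $i$ the *block*. Write $\chi_w(z)=(-1)^{\langle w,z\rangle}$ and $\xi=8\Delta\le1/3$.

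Action $0$ pays $1/2$, and outside actions pay $0$. Action $(j,s)$ pays $1/2-\Delta+sY_j/4$, where $Y_1,\dots,Y_k$ are independent signs drawn afresh each round.

In the null environment $\mathbb P_0$, all signs are unbiased and action $0$ is optimal. In environment $(i,j,w)$, with $w\in\{0,1\}^d$, the sign $Y_j$ has mean $\xi\chi_w(z)$ at context $(i,z)$, and all other signs are unbiased. The optimal policy plays $(j,\chi_w(z))$ in block $i$ and action $0$ elsewhere. Every environment has uniform gap $\Delta$. Let $\mathcal F$ consist of their mean reward functions.

**Step 2: parameters.** We have $|\mathcal F|=|\Pi|=1+nk2^d\in[2^d,2^{2d}]$. One point from each block forms a star around the null policy. The $d$ unit vectors in each block form a bouquet around it. Thus $\mathfrak s\ge n$ and $\mathfrak b\ge nd$.

A star has at most one point in each block where its center plays $0$. There is at most one other block. If the star has two or more points there, their witnesses share the center's indices $(i,j)$, so those points are linearly independent over $\mathbb F_2$. Hence $\mathfrak s\le n+d\le2n$, and Proposition 2.1 gives $\mathfrak b\le4nd$.

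**Step 3: an underexplored pair.** Say that a round *queries* $(i,j)$ if its context is in block $i$ and its action is in pair $j$ or is outside. We may assume that the learner sees $Y_j$ in exactly these rounds, since this only adds information. Let $N_{ij}$ be their number.

Under $\mathbb P_0$, an outside action costs $1/2\ge k\Delta$. The expected regret is therefore at least $\Delta\sum_{i,j}\mathbb E_0N_{ij}$. Put $N=\lfloor d/(4\xi^2)\rfloor\gtrsim d/\Delta^2$. If the null regret exceeds $\Delta nkN/12$, we are done. Otherwise Markov's inequality gives a pair $(i,j)$ with
$$\mathbb P_0(N_{ij}<N)\ge11/12.$$

**Step 4: $N$ queries do not detect the alternative.** Let $\mathbb Q_w$ be environment $(i,j,w)$, modified so that all signs are unbiased after the $N$-th query of $(i,j)$. This does not change the probability of $\{N_{ij}<N\}$. Let $\iota_t$ indicate that round $t$ is one of the first $N$ such queries. The likelihood ratio of $\mathbb Q_w$ to $\mathbb P_0$ after $t$ rounds is
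$$\Lambda_{w,t}=\prod_{u\le t}\big(1+\xi\,\iota_u\,\chi_w(z_u)Y_{j,u}\big).$$
The process $\Lambda_{w,t}^2(1+\xi^2)^{-\sum_{u\le t}\iota_u}$ is a $\mathbb P_0$-martingale. Hence $\mathbb E_0\Lambda_{w,t}^2\le(1+\xi^2)^N\le e^{d/4}$.

Let $\Lambda_t=2^{-d}\sum_w\Lambda_{w,t}$. The vector $z_t$ is uniform and independent of the past. Using $\iota_t\le1$ and the orthogonality of the characters $\chi_w$, we get
$$
\mathbb E_0(\Lambda_t-\Lambda_{t-1})^2\le\xi^2\,\mathbb E_0\Big(2^{-d}\sum_w\Lambda_{w,t-1}\chi_w(z_t)\Big)^2\le\xi^2\,2^{-d}e^{d/4}.
$$
Martingale increments are orthogonal and $T\le2^{d/2}$, so $\mathbb E_0(\Lambda_T-1)^2\le\xi^2\le1/9$. The uniform mixture of the $\mathbb Q_w$ is therefore within total variation $1/6$ of $\mathbb P_0$.

**Step 5: conclusion.** In environment $(i,j,w)$ with $w$ uniform, the event $\{N_{ij}<N\}$ has probability at least $3/4$. By Chebyshev's inequality, block $i$ occurs at least $T/(2n)$ times with probability at least $3/4$. When both events hold, the learner makes at least $T/(2n)-N\ge T/(4n)$ suboptimal plays. So for some $w$ the expected regret is at least
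$$\frac{\Delta T}{8n}\ge\frac{\alpha nd}{8\Delta}.\qquad∎$$
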